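# Approximating Polytrees with Fewer Parents

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how closely nets with at most $t$ parents per node can match the negative log-likelihood of the best polytree. Over unrestricted finite alphabets, we show that for every $1\le t<k$ the worst-case ratio between the best polytrees of indegree $t$ and indegree $k$ is exactly $k$. In the worst case, then, $k-1$ parents are no better than one. If junction trees of width $t$ are allowed, the ratio falls to exactly $k/t$, and arbitrary nets of indegree $t$ do no better. The two classes also separate on Boolean data. Against polytrees of unbounded indegree on $n$ variables, polytrees of indegree $n^{o(1)}$ can lose a factor $2-o(1)$, whereas the worst-case ratio for junction trees is $1+(1+o(1))\ln(1+e)/\ln t$ as $t\to\infty$.

## 1 Introduction

A *polytree* is a directed graph whose underlying undirected graph is a forest. If no node has more than $t$ parents it is a *$t$-polytree*, and a 1-polytree is a *branching*. The maximum-likelihood branching is easy to find (Chow and Liu, 1968). Dasgupta (1999) proved that it is within a logarithmic factor of the best polytree, and that approximating the best 2-polytree within some constant factor is NP-hard. He closed with two suggestions for going further: give some nodes two or more parents, or move to a larger class of nets that still has small junction trees.

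How much can either suggestion gain? The table for a node is exponential in its number of parents, so a learner must keep that number small. One would hope that each extra parent buys a better guarantee. We show that this hope fails for polytrees, and we find the rate at which it is realized for junction trees.

Fix an arbitrary distribution on $n$ variables with finite alphabets, not all constant. The *cost* of a directed acyclic graph with parent sets $\Pi_X$ is its negative log-likelihood per sample,
$$\sum_X H(X\mid \Pi_X).$$
We compare the least cost in three classes:

- $P_t$, for $t$-polytrees, with $P_\infty$ for all polytrees.
- $J_t$, for nets of indegree at most $t$ in which any two parents of a node are adjacent. These are already moral and triangulated, with cliques of size at most $t+1$. We call them *junction trees of width $t$*.
- $N_t$, for all nets of indegree at most $t$.

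Thus $N_t\le \min\{P_t,J_t\}$, and $N_1=J_1=P_1$ is the cost of the Chow–Liu tree. Let $U$ and $L$ be the largest and smallest entropies of a single variable.

The table gives our results. Each entry is a supremum of cost ratios over distributions.

| Benchmark | $t$-polytrees | Junction trees of width $t$, or all nets of indegree $t$ |
|---|---|---|
| $P_k$, where $k>t$ | $k$ | $k/t$ |
| $P_\infty$, given $n\le M$ (or given $U/L\le M$) | $(1+o(1))\dfrac{\ln M}{\ln(t+\ln M)}$ | $(1+o(1))\dfrac{\ln M}{\ln(t\ln M)}$ |
| $P_\infty$, Boolean variables | at least $2$ | $1+(1+o(1))\dfrac{\ln(1+e)}{\ln t}$ |

The first two rows allow arbitrary finite alphabets. In the second, $M\to\infty$ and $t=M^{o(1)}$. In the last entry, $t\to\infty$. For Boolean $t$-polytrees we prove only the lower bound.

So an algorithm that outputs a polytree cannot improve on the Chow–Liu guarantee against $k$-polytrees until it allows all $k$ parents. Against unrestricted polytrees, even $\ln n$ parents leave the leading term unchanged. These lower bounds hold whatever the running time. The upper bounds for $t\ge2$ assert that good nets exist, and we do not claim that they can be found efficiently.

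The closest earlier results are Dasgupta's bounds on $P_1/P_\infty$, namely $1+\frac12\log_2 n$ and $\frac72+\frac12\log_2(U/L)$. Our case $t=1$ improves both asymptotically. It also shows that the example offered there for tightness is mistaken (Section 2.1).

Later work on polytrees has treated exact and parameterized algorithms (Gaspers et al., 2015; Grüttemeier, Komusiewicz and Morawietz, 2021) and learning with a known skeleton (Choo et al., 2024). Harviainen, Sommer and Sorge (2026) give a $(k+1)$-approximation for $k$-polytrees, and Karger and Srebro (2001) and Srebro (2001) approximate the best network of bounded treewidth. Those guarantees concern the *gain* over the empty graph. They do not bound the ratio of costs, since the optimal cost may be tiny compared with the gain. We know of no earlier determination of the ratios in the table.

## 2 Performance guarantees

Logarithms are natural, and $h(p)=-p\ln p-(1-p)\ln(1-p)$. A *source* is a node without parents. In a given polytree, $T_X$ consists of $X$ and its ancestors.

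**Example 1.** Let $Z$ be the parity of $k$ independent fair bits. Then $P_k=k\ln2$ and $N_{k-1}=(k+1)\ln 2$. All the structure is lost, yet the ratio is only $1+1/k$. Large ratios will require losses that accumulate over many levels. ∎

**Example 2.** Let $Z=(X,Y)$, where $X$ and $Y$ are independent fair bits. Deleting an edge of $X\to Z\leftarrow Y$ raises the cost by one bit. Reversing both edges gives a branching and costs nothing. ∎

### 2.1 Bounded indegree

We will rebuild a polytree one family at a time, charging each change to a quantity whose total is at most the original cost.

**Definition.** Choose a root in each component of a polytree, ignoring edge directions. If $Z$ has a nonempty parent set $\Pi$, its *family* is $\{Z\}\cup\Pi$. The member $E$ nearest the root is the *entry*, and the *slack* of the family is
$$s(Z)=H(Z\mid\Pi)+\sum_{Y\in\Pi}H(Y)-H(E).$$

If $E=Z$, then $s(Z)=\sum_{Y\in\Pi}H(Y)-I(Z;\Pi)\ge H(\Pi\mid Z)$. Otherwise $s(Z)\ge\sum_{Y\in\Pi\setminus\{E\}}H(Y)$. In particular, slacks are nonnegative.

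The families are stars that partition the edges. Each node other than a root is a non-entry member of exactly one family: the one containing its *rootward edge*, the first edge on its path to the root. Since $s(Z)$ is the total entropy of the non-entry members minus $I(Z;\Pi)$, a rooted polytree $G$ satisfies
$$\operatorname{cost}(G)=\sum_{\text{roots }X}H(X)+\sum_Z s(Z). \tag{1}$$

To rebuild a family, choose $S\subseteq\Pi$ with $|S|\le t-1$ and put $R=\Pi\setminus S$. Make $\{Z\}\cup S$ a clique, and join each member of $R$ to all of that clique. Define the *loss* of this choice as
$$\operatorname{loss}(Z)=H(Z,S)+\sum_{Y\in R}H(Y\mid Z,S)-H(Z\mid\Pi)-\sum_{Y\in\Pi}H(Y).$$
From $H(S)\le\sum_{Y\in S}H(Y)$ and $H(Y\mid S)\le H(Y)$ we obtain
$$\operatorname{loss}(Z)\le I(Z;R\mid S)-\sum_{Y\in R}I(Z;Y\mid S). \tag{2}$$

**Lemma 1.** *For any such choices, $J_t\le\operatorname{cost}(G)+\sum_Z\operatorname{loss}(Z)$.*

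*Proof.* In each rebuilt family, list the entry first, then the rest of $\{Z\}\cup S$, then the rest of $R$. Direct every edge forward. The entry receives no parents here. Every other member receives at most $t$, and they are pairwise adjacent. By the chain rule, the non-entry members together cost
$$H(Z,S)+\sum_{Y\in R}H(Y\mid Z,S)-H(E)=s(Z)+\operatorname{loss}(Z).$$
Starting from the roots, add the families in order of the distance from entry to root. Each meets the part already built only in its entry, so the union is acyclic and is a junction tree of width $t$. Now use (1). ∎

**Theorem 2.** *Let $1\le t\le k$. For any rooted $k$-polytree $G$,*
$$J_t\le \operatorname{cost}(G)+\Big(\frac kt-1\Big)\sum_Zs(Z).$$
*Consequently $J_t\le (k/t)P_k$ and $P_t\le P_1\le kP_k$.*

*Proof.* It suffices to achieve loss at most $(k/t-1)s(Z)$ in each family. Let $Z$ have $m$ parents. If $m\le t$, put all but one in $S$, and (2) shows that the loss is at most zero. So assume $m>t$.

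Suppose the entry is $Z$. Order the parents greedily, choosing $Y_i$ to maximize $g_i=H(Y_i\mid Z,Y_1,\dots,Y_{i-1})$. Then $g_1\ge g_2\ge\cdots$. Take $S=\{Y_1,\dots,Y_{t-1}\}$. Every $Y\in R$ has $H(Y\mid Z,S)\le g_t$, so
$$s(Z)+\operatorname{loss}(Z)\le \sum_{i\le t}g_i+(m-t)g_t\le\frac mt\sum_{i\le t}g_i\le\frac mtH(\Pi\mid Z)\le\frac kt s(Z).$$

Suppose instead that the entry is a parent $Y_1$. Order the other parents $Y_2,\dots,Y_m$ by decreasing entropy, and again take $S=\{Y_1,\dots,Y_{t-1}\}$. Keeping only the term for $Y_t$ in the sum in (2) gives
$$\operatorname{loss}(Z)\le\sum_{i>t}H(Y_i)\le\frac{m-t}{m-1}\sum_{i\ge2}H(Y_i)\le\frac{m-t}{t}\,s(Z).$$
The consequences follow from (1) and $J_1=P_1$. ∎

The greedy step is a relative of the conditioning argument used in correlation rounding (Raghavendra and Tan, 2012).

**Remark.** Section 2.3 of Dasgupta (1999) claims a ratio of order $\log n$ for a complete binary tree of exclusive-ors of rare bits. That tree is an optimal polytree and has indegree two, so by Theorem 2 the ratio is at most 2. The calculation there accounts for deleting edges but overlooks reversing them. The theorems of that paper are unaffected.

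### 2.2 Unbounded indegree

We first prune the polytree to a moderate indegree $K$, without increasing its slacks. The rule is adapted from Dasgupta's, which keeps the one parent whose ancestors carry the most cost.

**Lemma 3.** *Let $G$ be a rooted polytree of cost $H^*$, let $K\ge1$ be an integer, and let $M\ge\min\{n,U/L\}$. There is a rooted $K$-polytree of cost at most $(5+\log_{K+1}M)H^*$ whose slacks sum to at most $H^*$.*

*Proof.* In $G$, put $\Delta(X)=H(X\mid\Pi_X)$ and $w(Y)=\sum_{X\in T_Y}\Delta(X)$. The chain rule gives $H(Y)\le w(Y)\le H^*$. At each node with more than $K$ parents, keep $K$ of them: first the entry, if it is a parent, and then those of largest $w$. Let $\Gamma$ be the set of dropped parents.

The edge deleted at $Y\in\Gamma$ is its rootward edge, so $Y$ is dropped only once. Make each such $Y$ a new root, which leaves all entries unchanged. Dropping $Y$ raises its child's conditional entropy by at most $H(Y)$. Hence no slack increases, and the cost rises by at most $\sum_{Y\in\Gamma}H(Y)$.

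Fix a node $X$, and consider the nodes $Y\in\Gamma$ with $X\in T_Y$. The rootward edge of each is outgoing, so they all lie on the path from $X$ to its root in $G$. Call them $Y^1,\dots,Y^r$, in order along that path. The path is directed from $X$ as far as the node following $Y^r$.

For $i<r$, let $Z$ be the node following $Y^i$. Its rootward edge is outgoing, so it is the entry of its own family. It therefore kept $K$ parents, each of weight at least $w(Y^i)$. The sets $T_Y$ for the parents $Y$ of $Z$ are disjoint subsets of $T_{Y^{i+1}}$, so
$$w(Y^{i+1})\ge(K+1)\,w(Y^i).$$

Now take $0<a\le b$. At most $1+\log_{K+1}(b/a)$ of the values $w(Y^i)$ lie in $[a,b]$. Over the values above $b$, the ratios $b/w(Y^i)$ sum to at most 2. Thus
$$\sum_{\substack{Y\in\Gamma\\ w(Y)\ge a}}\min\{w(Y),b\}
=\sum_X\Delta(X)\sum_{\substack{Y\in\Gamma:\ X\in T_Y\\ w(Y)\ge a}}\min\Big\{1,\frac b{w(Y)}\Big\}
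\le\Big(3+\log_{K+1}\frac ba\Big)H^*.$$
If $U/L\le M$, take $a=L$ and $b=U$. If $n\le M$, take $a=H^*/n$ and $b=H^*$, and note that the nodes with $w(Y)<a$ add at most another $H^*$. ∎

**Theorem 4.** *For integers $K\ge t\ge1$ and $M\ge\min\{n,U/L\}$,*
$$P_t\le(5+\log_{t+1}M)\,P_\infty,\qquad J_t\le\Big(4+\frac Kt+\log_{K+1}M\Big)P_\infty.$$

*Proof.* Start from an optimal polytree. The first bound is Lemma 3 with $K=t$. For the second, apply Theorem 2 to the $K$-polytree from Lemma 3. ∎

### 2.3 Boolean variables

For Boolean data we keep in $S$ the parents of highest entropy. The next inequality controls the loss due to the others. Put
$$\kappa=\max_{0\le r\le1}\big(r+h(r)\big)=\ln(1+e),$$
where the maximum is attained at $r=e/(1+e)$.

**Lemma 5.** *Let $Z,Y_1,\dots,Y_m$ be Boolean with any joint distribution, and let $p_i=\Pr(Y_i=1)$. Then*
$$I(Z;Y_1,\dots,Y_m)-\sum_iI(Z;Y_i)\le\kappa\sum_ip_i.$$

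*Proof.* We may assume that $Z$ is not constant and that every $p_i$ is positive. Let $Y=(Y_1,\dots,Y_m)$, and let $A$ be the event $Y\ne0$. Write $\pi_z=\Pr(Z=z)$, $a=\Pr(A)$ and $a_z=\Pr(A\mid Z=z)$. Name the values of $Z$ so that $a_0\le a_1$, and put $r_i=\Pr(Z=1\mid Y_i=1)$.

The information $I(Z;Y)$ is the expectation of $\ln(\Pr(Z\mid Y)/\pi_Z)$. On $A$, this quantity is at most $\sum_iY_i\ln(1/\pi_Z)$. Off $A$, it equals
$$\ln\frac{1-a_Z}{1-a}\le\frac{a-a_0}{1-a}.$$
The complement of $A$ therefore contributes at most
$$a-a_0=\pi_1(a_1-a_0)\le\Pr(A,\ Z=1)\le\sum_ip_ir_i.$$

On the other hand, $I(Z;Y_i)$ is an average of two nonnegative relative entropies, one for each value of $Y_i$. Keeping only the one for $Y_i=1$ gives
$$I(Z;Y_i)\ge \mathbb E\big[Y_i\ln(1/\pi_Z)\big]-p_ih(r_i).$$
Subtracting, the difference in the lemma is at most $\sum_ip_i(r_i+h(r_i))$. ∎

**Theorem 6.** *If all variables are Boolean and $t\ge3$, then*
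$$J_t\le\Big(1+\frac{\kappa}{\ln t-1}\Big)P_\infty.$$

*Proof.* Root an optimal polytree. By (1) and Lemma 1, it suffices to achieve loss at most $\kappa s(Z)/(\ln t-1)$ in each family. As before, we may assume that $Z$ has $m>t$ parents. Name the parents and their values so that $p_i=\Pr(Y_i=1)$ satisfies $\frac12\ge p_1\ge\dots\ge p_m$.

Take $S=\{Y_1,\dots,Y_{t-1}\}$ and put $\mu=\sum_{i\ge t}p_i$. Apply Lemma 5 conditionally on each value of $S$, and average. By (2), the loss is at most $\kappa\mu$. It is also at most $H(Z)\le\ln2<\kappa$. So it remains to prove
$$s(Z)\ge(\ln t-1)\min\{\mu,1\}. \tag{3}$$

Let $\sigma=\sum_ip_i$ and $\bar h(x)=h(\min\{x,\frac12\})$. We claim that
$$s(Z)\ge\sum_ih(p_i)-\bar h(\sigma). \tag{4}$$
If the entry is a parent, this holds because its entropy is at most $\bar h(\sigma)$. If the entry is $Z$, represent $Z$ as $f(\Pi,W)$ with $W$ independent of $\Pi$. Given $W$, the bit $Z$ differs from $f(0,W)$ with probability at most $\sigma$. Hence $I(Z;\Pi)\le H(Z\mid W)\le\bar h(\sigma)$, which proves (4).

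If $p_t>1/t$, then (4) gives $s(Z)\ge t\,h(1/t)-\ln2\ge\ln t-1$, and (3) follows.

Otherwise $tp_i\le\min\{\sigma,1\}$ for all $i\ge t$. Since $\bar h$ is concave and vanishes at zero, $\bar h(x)/x$ is nonincreasing. Also $\bar h(x)\le x\ln(e/x)$ on $[0,1]$. Therefore
$$\bar h(\sigma)=\sum_ip_i\frac{\bar h(\sigma)}\sigma\le\sum_{i<t}h(p_i)+\sum_{i\ge t}p_i\ln\frac e{tp_i}.$$
Substituting in (4) and using $h(p)\ge p\ln(1/p)$ gives $s(Z)\ge\mu(\ln t-1)$. ∎

## 3 Lower bounds

A lower bound must cover every competing net, including those whose edges are unrelated to the structure that generated the data. All our examples have finite support. By continuity their probabilities can be made rational, so the bounds also apply to empirical distributions.

### 3.1 Why extra parents do not help a polytree

The only property of polytrees we need is a budget on edges. For any nonnegative node weights $\varphi$, a polytree satisfies
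$$\sum_X\sum_{Y\in\Pi_X}\min\{\varphi(X),\varphi(Y)\}\le\sum_X\varphi(X). \tag{5}$$
To see this standard fact, root the forest and charge each edge to its endpoint farther from the root. The next lemma uses (5) to reduce a lower bound to two checks at each node.

**Lemma 7.** *Let $0<\alpha\le1$. Suppose each node $X$ has numbers $\varphi(X)\ge\alpha H(X)$ and $\delta(X)\ge0$ such that:*

*(i) $H(X\mid Y)\ge\delta(X)$ whenever $Y\ne X$ and $\varphi(Y)\ge\varphi(X)$;*

*(ii) for every set $\Pi$ of at most $t$ nodes, each of weight less than $\varphi(X)$,*
$$H(X\mid\Pi)+\sum_{Y\in\Pi}\varphi(Y)-\varphi(X)\ge\alpha\delta(X).$$

*Then $P_t\ge\alpha\sum_X\delta(X)$.*

*Proof.* By (5), the cost of a $t$-polytree is at least the sum over $X$ of
$$H(X\mid\Pi_X)+\sum_{Y\in\Pi_X}\min\{\varphi(X),\varphi(Y)\}-\varphi(X).$$
We show that this term is at least $\alpha\delta(X)$. Call a parent *heavy* if its weight is at least $\varphi(X)$.

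If there is no heavy parent, use (ii). If there are two or more, the term is at least $\varphi(X)\ge\alpha H(X)\ge\alpha\delta(X)$, by (i). If there is exactly one, let $x$ be the sum of the entropies of the other parents. By (i), the term is at least $\max\{\delta(X)-x,0\}+\alpha x\ge\alpha\delta(X)$. ∎

In our main example each node remembers almost everything about its $k$ parents. A node that sees only $k-1$ of them pays about $1/k$ of its entropy. It is far cheaper to reverse the edges and predict each parent from its child. But then all $k$ parents pay separately for the same forgotten information, and over many levels nearly all the information in the sources is forgotten.

**Theorem 8.** *For all $1\le t<k$, the supremum of $P_t/P_k$ over distributions on finite alphabets is $k$.*

*Proof.* Theorem 2 gives the upper bound. For the lower bound it suffices to take $t=k-1$.

Fix an integer $m>2k$ and put $\varepsilon=1/m$. Take a complete $k$-ary tree directed toward a single sink, with the sources at level 0 and the sink at level $d$. A node at level $j$ holds
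$$b_j=m^{d-j}(km-1)^j$$
bits. The sources are independent and uniform. To form a node $Z$ at level $j+1$, split each parent as $Y_i=(A_i,B_i)$, where $A_i$ has $b_j/m$ bits, and set
$$Z=(B_1,\dots,B_k,\ A_1\oplus A_k,\dots,A_{k-1}\oplus A_k).$$
For each $i$, the pair $(Z,A_i)$ is in bijection with $(Y_1,\dots,Y_k)$. By induction every node is uniform, and $A_i$ is independent of $Z$. Hence
$$H(Z)=(k-\varepsilon)H(Y_i),\qquad H(Y_i\mid Z)\ge\varepsilon H(Y_i).$$
Let $H_0$ be the total entropy of the sources. The tree itself shows that $P_k\le H_0$, and the entropies at level $j$ sum to $(1-\varepsilon/k)^jH_0$.

Apply Lemma 7 with $\alpha=1-2k\varepsilon$, $\varphi(X)=\alpha H(X)$ and $\delta(X)=\varepsilon H(X)$.

For (i), let $Y\neq X$ be at the level of $X$ or higher. If $Y$ is not a descendant of $X$, the two are independent. Otherwise $Y$ is a function of the child $Z$ of $X$ and of sources outside $T_Z$. Those sources are independent of $(X,Z)$, so $H(X\mid Y)\ge H(X\mid Z)\ge\varepsilon H(X)$.

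For (ii), the entropies of at most $k-1$ nodes from lower levels sum to some $x\le\frac{k-1}{k-\varepsilon}H(X)$. Since $H(X\mid\Pi)\ge H(X)-x$, the left side of (ii) is at least
$$(1-\alpha)\big(H(X)-x\big)\ge2k\varepsilon\,\frac{1-\varepsilon}{k-\varepsilon}\,H(X)\ge\varepsilon H(X).$$

We conclude that
$$\frac{P_{k-1}}{P_k}\ge(1-2k\varepsilon)\,\varepsilon\sum_{j=0}^d\Big(1-\frac\varepsilon k\Big)^j.$$
As $d\to\infty$ the right side tends to $(1-2k\varepsilon)k$. Now let $m\to\infty$. ∎

The same effect occurs with Boolean variables. Here almost all levels have indegree two, and occasional levels of very large indegree prevent a $t$-polytree from exploiting them.

**Theorem 9.** *For every $\eta>0$ there are $\gamma>0$ and Boolean distributions, with $n$ arbitrarily large, such that $P_t\ge(2-\eta)P_\infty$ for all $t\le n^\gamma$.*

*Proof.* Fix an integer $r\ge12$. Let $g$ be an integer tending to infinity, and put $D=r^3g$. Label the leaves of a complete binary tree of depth $D$ with independent bits, each zero with probability $\exp(-2^{-D})$. Label every other vertex with the OR of the leaves beneath it.

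Our variables are the labels whose depths lie in one of the *blocks*
$$\{irg+g+1,\ \dots,\ (i+1)rg\},\qquad i=r,\dots,r^2-1.$$
There are $(1-1/r)^2D$ such depths. All exceed $r^2g$, the last is $D$, and $g$ depths are omitted between consecutive blocks. Since $2^D\le n<2^{D+1}$, choosing $\gamma=1/(4r^3)$ ensures that $t\le2^{g/2}$.

A label at depth $\ell$ is zero with probability $e^{-\lambda}$, where $\lambda=2^{-\ell}$. Uniformly over $\ell>r^2g$, its entropy is
$$h_\ell=2^{-\ell}\big(\ell\ln2+1+o(1)\big).$$
Each variable above depth $D$ is determined by those beneath it at the next retained depth. This gives a polytree, so $P_\infty\le2^Dh_D=(1+o(1))D\ln2$.

For $X$ at depth $\ell$, with sibling $X'$, put
$$\delta(X)=H(X\mid X\vee X')=(1-e^{-2\lambda})\,h\Big(\frac1{1+e^{-\lambda}}\Big)=(2\ln2-o(1))\,2^{-\ell}.$$
For large $g$ we have $\delta(X)\le2\lambda\ln2\le 2h_\ell/\ell$. With $\ell^+$ the last depth in the block of $\ell$, put
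$$\alpha_\ell=1-\sum_{j=\ell}^{\ell^+}\frac3j,\qquad\varphi(X)=\alpha_\ell h_\ell.$$
A block has fewer than $rg$ depths, so $\alpha_\ell\ge\alpha:=1-3/r\ge3/4$. As $h_\ell/h_{\ell+1}\to2$, the weights strictly decrease with depth.

For (i), a variable $Y\ne X$ at depth at most $\ell$ is either independent of $X$, or a function of $X\vee X'$ and of leaves independent of $(X,X')$. In both cases $H(X\mid Y)\ge\delta(X)$.

For (ii), let $\Pi$ consist of at most $t$ deeper variables. Let $x$ be the sum of the entropies of its members in the block of $X$, and $y$ the sum for its other members. For large $g$,
$$y\le t\,h_{\ell+g}\le 2^{1-g/2}h_\ell\le h_\ell/\ell.$$
Put $\beta=\alpha_\ell+3/\ell\le1$. Every deeper variable $Y$ in the block of $X$ has $\varphi(Y)\ge\beta H(Y)$. So the left side of (ii) is at least
$$\max\{h_\ell-x-y,0\}+\beta x-\alpha_\ell h_\ell\ \ge\ \beta(h_\ell-y)-\alpha_\ell h_\ell\ \ge\ \frac{3h_\ell}\ell-y\ \ge\ \delta(X).$$

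Each retained depth contributes $2\ln2-o(1)$ to $\sum_X\delta(X)$. Lemma 7 now gives
$$P_t/P_\infty\ge2(1-3/r)(1-1/r)^2-o(1),$$
which exceeds $2-\eta$ when $r$ and then $g$ are large. ∎

### 3.2 Trees of codes

To defeat arbitrary nets, we need a distribution in which small sets of variables show no dependence. We replace the exclusive-or in Dasgupta's binary tree by a Vandermonde map, as in ramp secret sharing (Blakley and Meadows, 1984).

**Lemma 10.** *For integers $1\le c<k$ and $d\ge0$, there is a distribution with $n\le2k^d$ and $U/L\le k^d$ for which the following hold, where $Q=\sum_{j=0}^d(1-c/k)^j$:*
$$\frac{N_c}{P_k}\ge Q,\qquad\quad \frac{P_t}{P_k}\ge\Big(1-\frac t{k-c}-\frac1{c+1}\Big)Q\quad\text{for every }t\ge1.$$

*Proof.* Fix a field with at least $k$ elements and a $(k-c)\times k$ Vandermonde matrix over it, so that any $k-c$ columns are independent. Take the directed $k$-ary tree with levels $0,\dots,d$. The sources are independent uniform field elements. A node at level $j\ge1$ holds $(k-c)^j$ elements, obtained by applying the matrix to its $k$ parents one coordinate at a time.

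Once any $c$ parents are fixed, a node is a bijective function of the rest. In particular, every node is uniform. If $H_0$ is the total entropy of the sources, then $P_k\le H_0$ and $\sum_XH(X)=QH_0$. The bounds on $n$ and $U/L$ are immediate.

We claim that any set of at most $c+1$ nodes is mutually independent. Take a member $Z$ of highest level. If it is a source, so are all the members and the claim is clear. Otherwise the other members are determined by the sources outside $T_Z$ and the sources in $T_Y$ for at most $c$ parents $Y$ of $Z$. Given all these sources, $Z$ is still uniform. Remove $Z$ and use induction. It follows that $N_c=QH_0$.

Now consider a node $X$ in a $t$-polytree, and call a parent heavy if its level is at least that of $X$. If there are at most $c$ heavy parents, they are jointly independent of $X$. Then $I(X;\Pi_X)$ is at most the total entropy of the other parents, which is at most $tH(X)/(k-c)$. If there are more than $c$, then
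$$I(X;\Pi_X)\le H(X)\le\frac1{c+1}\sum_{Y\in\Pi_X}\min\{H(X),H(Y)\}.$$
Sum over $X$ and apply (5) with $\varphi=H$. The polytree saves at most a fraction $t/(k-c)+1/(c+1)$ of $\sum_XH(X)$. ∎

**Theorem 11.** *For all $1\le t<k$, the suprema of $N_t/P_k$ and $J_t/P_k$ over distributions on finite alphabets both equal $k/t$.*

*Proof.* The upper bound is Theorem 2. For the lower bound, take $c=t$ and $d\to\infty$ in Lemma 10. ∎

**Theorem 12.** *Let $M\to\infty$, and let $t=t(M)\ge1$ satisfy $\ln t=o(\ln M)$. Over distributions on finite alphabets with $n\le M$,*
$$\sup\frac{P_t}{P_\infty}\sim\frac{\ln M}{\ln(t+\ln M)},\qquad\sup\frac{N_t}{P_\infty}\sim\sup\frac{J_t}{P_\infty}\sim\frac{\ln M}{\ln(t\ln M)}.$$
*The same holds over distributions with $U/L\le M$.*

*Proof.* Fix an integer $C\ge3$. We will let $C\to\infty$ after $M\to\infty$.

For the upper bounds, put $\Lambda=\ln M/\ln(t\ln M)$, which tends to infinity. Use Theorem 4 with $K=t\lceil\Lambda/C\rceil$. Since
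$$\ln K\ge\ln(t\ln M)-\ln\ln(t\ln M)-\ln C,$$
we get $J_t/P_\infty\le(1+1/C+o(1))\Lambda$.

For polytrees, the case $t=1$ gives $P_t/P_\infty\le(1+1/C+o(1))\ln M/\ln\ln M$. Theorem 4 also gives $P_t/P_\infty\le5+\ln M/\ln(t+1)$. Take the better bound, and note that $\ln(t+\ln M)=\max\{\ln(t+1),\ln\ln M\}+O(1)$.

For the lower bounds, use Lemma 10 with $d=\lfloor\ln(M/2)/\ln k\rfloor$, so that $n$ and $U/L$ are both at most $M$. Choose the other parameters as follows.

- For general nets, take $c=t$ and $k=Ct\lceil\ln M\rceil$, so that $\ln k\sim\ln(t\ln M)$.
- For polytrees, take $c=C$ and $k=C^2(t+\lceil\ln M\rceil)$, so that $\ln k\sim\ln(t+\ln M)$. The factor multiplying $Q$ in the lemma is then at least $1-2/C$.

In both cases $d\le\ln M$ and $cd/k\le1/C$. Therefore
$$Q\ge(1-1/C)(d+1)\ge(1-1/C)\frac{\ln(M/2)}{\ln k}.$$
Since $P_\infty\le P_k$, the theorem follows. ∎

Together with Theorem 4, this shows that indegree $n^{\Omega(1)}$ is necessary and sufficient for a constant ratio over unrestricted alphabets, in each of the three classes.

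### 3.3 The Boolean constant

Finally we show that the constant in Theorem 6 is the right one. A single parity of rare, slightly dependent bits is enough.

**Theorem 13.** *Over Boolean distributions, as $t\to\infty$, the suprema of $N_t/P_\infty$ and $J_t/P_\infty$ are both*
$$1+(1+o(1))\frac{\ln(1+e)}{\ln t}.$$

*Proof.* By Theorem 6, only the lower bound for $N_t$ is needed. Fix $0<\mu<1$, and put $r=e/(1+e)$ and $k=t\lceil\ln^2t\rceil$.

Let $(Y_1,\dots,Y_k)$ contain exactly one 1 with probability $r\mu$, exactly two with probability $(1-r)\mu/2$, and none otherwise. The positions are uniformly random. Let $Z$ be the parity of the $Y_i$, and write $\pi_z=\Pr(Z=z)$. Then $\Pr(Y_i=1,Z=z)=m_z/k$, where
$$m_1=\pi_1=r\mu,\qquad m_0=(1-r)\mu.$$
Making every $Y_i$ a parent of $Z$ gives a polytree of cost
$$H_0=k\,h(\mu/k)=\mu\ln(ek/\mu)+o(1).$$

Let $S=(Y_1,\dots,Y_t)$. By symmetry, and because conditioning cannot increase entropy,
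$$N_t\ge H(Z\mid S)+kH(Y_k\mid Z,S).$$
We keep only the contribution of the event $S=0$. At most two of the bits are ever 1, so
$$\Pr(Z=z,S=0)=\pi_z\big(1+O(t/k)\big),$$
$$\Pr(Y_k=1,Z=z,S=0)=\frac{m_z}k\big(1+O(t/k)\big).$$
Using $h(x)=x\ln(e/x)+O(x^2)$ and $(t/k)\ln k\to0$, we find
$$N_t\ge h(\pi_1)+\sum_zm_z\ln\frac{ek\pi_z}{m_z}-o(1).$$
Subtract $H_0$, and use $m_1=\pi_1$ and $\pi_0-m_0=1-\mu$:
$$N_t-H_0\ge\mu h(r)+(1-\mu)\ln\frac1{1-r\mu}-o(1)\ge\mu(\kappa-\mu)-o(1).$$
Since $P_\infty\le H_0\sim\mu\ln t$, we get $N_t/P_\infty\ge1+(\kappa-\mu-o(1))/\ln t$. Finally let $\mu\to0$. ∎

## 4 Further questions

Theorem 6 says that on Boolean data, junction trees of width $e^{O(1/\varepsilon)}$ come within a factor $1+\varepsilon$ of every polytree, whatever its indegree. Our construction starts from the optimal polytree. For fixed $\varepsilon$, can such a junction tree be found from the data in polynomial time? One can ask the same about the ratio $k/t$.

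The example of Theorem 8 uses enormous alphabets. Theorem 9 shows that the separation between polytrees and junction trees does not depend on this. How do the exact ratios vary with alphabet size when $2\le t<k$ are fixed?

## References

Blakley, G. R. and Meadows, C. (1984). Security of ramp schemes. *CRYPTO*.

Choo, D., Yang, J. Q., Bhattacharyya, A. and Canonne, C. L. (2024). Learning bounded-degree polytrees with known skeleton. *ALT*. arXiv:2310.06333.

Chow, C. K. and Liu, C. N. (1968). Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory*, 14, 462–467.

Dasgupta, S. (1999). Learning polytrees. *UAI*, 134–141. arXiv:1301.6688.

Gaspers, S., Koivisto, M., Liedloff, M., Ordyniak, S. and Szeider, S. (2015). On finding optimal polytrees. *Theoretical Computer Science*, 592. arXiv:1208.1692.

Grüttemeier, N., Komusiewicz, C. and Morawietz, N. (2021). On the parameterized complexity of polytree learning. *IJCAI*. arXiv:2105.09675.

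Harviainen, J., Sommer, F. and Sorge, M. (2026). Exact and approximate algorithms for polytree learning. *ICML*. arXiv:2605.03622.

Karger, D. and Srebro, N. (2001). Learning Markov networks: maximum bounded tree-width graphs. *SODA*.

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.

Srebro, N. (2001). Maximum likelihood bounded tree-width Markov networks. *UAI*. arXiv:1301.2311.
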